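# A short proof of the structure theorem for coset based multiresolution analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Dempsey determined the left-invariant coset based multiresolution analyses on the symmetric group whose coarsest space is a sum of adapted modules. We give a short proof of their theorem that needs only the definition of Young's orthogonal representation and the orthogonality relations, and no induced modules. We then deduce their wavelet basis and their operation counts for sparse signals. We also show that their bi-invariant formula is false under the printed axioms and true after one axiom is amended, and we find the formula that the printed axioms do give.

## 1 Introduction

Fourier analysis on the symmetric group $\mathbb S_n$ is a standard tool for ranked data and for inference over permutations [2][3], but its basis functions are spread over the whole group. To obtain localized ones, Kondor and Dempsey [1] adapted Mallat's axioms [4] to the tree of cosets of $\mathbb S_n\supset\mathbb S_{n-1}\supset\dots\supset\mathbb S_1$. Other constructions have since been proposed for incomplete rankings [5] and for the permutahedron [6].

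The main result of [1], Proposition 1 there and here, describes the resulting spaces $V_0\subseteq\dots\subseteq V_{n-1}$ in the frequency domain. Suppose that $V_0$ is a sum of adapted modules $M_t$, over some set of standard tableaux $t$. Then $V_k$ is also such a sum, and its tableaux are found by deleting the $k$ largest entries and putting them back in all possible ways.

The only earlier proof that we know of is the one in [1]. It decomposes the functions on each coset into irreducible modules. It then invokes an identity describing the modules that these induce (equation (6) there), together with two lemmas from the supplement. Our proof replaces all of this by one observation: *on any coset, two adapted modules are either equal or orthogonal.* Each $M_t$ therefore either lies in $V_k$ or is orthogonal to it, and this determines $V_k$. The induction identity becomes a corollary.

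The proof consists of Lemma 1 and the paragraph following Proposition 1. The remaining sections apply it to the other two propositions of [1].

The ingredients are classical. The block structure of Young's matrices used in Lemma 1 underlies Clausen's FFT [7] and its generalizations [8], as well as the algorithm in [1]. In the bi-invariant case we pass to two-sided ideals, as Ellis, Friedgut and Pilpel do in [9, Theorem 7]. Their theorem is the special case of Proposition 2(a) in which $V_0$ consists of the constants. All comparisons with [1] refer to its proceedings text; we have not seen its supplement.

## 2 Cosets and adapted modules

Let $n\ge2$, and regard $\mathbb S_m$ as the subgroup of $\mathbb S_n$ that fixes $m+1,\dots,n$. We equip $\mathbb R^{\mathbb S_n}$ with the inner product $\langle f,g\rangle=\sum_\sigma f(\sigma)g(\sigma)$. A subspace is **left-invariant** if it is closed under all the translations $f\mapsto f(\mu\,\cdot)$, $\mu\in\mathbb S_n$.

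A **coset of level $k$** is a set $C=\mu\mathbb S_{n-k}$, where $0\le k\le n-1$. We write $P_C$ for multiplication by the indicator function of $C$, and for a subspace $V$ we put
$$Q_kV=\bigoplus_{C\text{ of level }k}P_CV .$$
Thus $f\in Q_kV$ exactly when, on each coset of level $k$, $f$ agrees with some member of $V$.

### 2.1 Young's orthogonal representation

We identify a partition $\lambda$ of $n$ with its Young diagram. A **standard tableau** of shape $\lambda$ is a filling of the diagram with $1,\dots,n$ that increases along rows and columns. Let $d_\lambda$ be their number, and let $\mathcal T_n$ be the set of all standard tableaux with $n$ boxes.

For $t\in\mathcal T_n$, let $\lambda(t)$ be its shape, let $d_t=d_{\lambda(t)}$, and let $t{\downarrow_m}$ be the tableau formed by its entries $1,\dots,m$. For $s\in\mathcal T_m$, let $s{\uparrow^n}=\{t\in\mathcal T_n : t{\downarrow_m}=s\}$. Both arrows are applied to sets element by element, taking the union of the results.

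**Young's orthogonal representation** $\rho_\lambda$ acts on the space with orthonormal basis $\{e_t:\lambda(t)=\lambda\}$. It is defined on the transpositions $\pi_i=(i,i+1)$ by
$$\rho_\lambda(\pi_i)\,e_t=r^{-1}e_t+\sqrt{1-r^{-2}}\;e_{\pi_it},\qquad r=c_t(i+1)-c_t(i). \tag{1}$$
Here $c_t(i)$ is the column number minus the row number of the entry $i$, and $\pi_it$ is $t$ with $i$ and $i+1$ exchanged. If $\pi_it$ is not standard, then $r=\pm1$ and the second term is absent.

The $\rho_\lambda$ form a complete set of inequivalent irreducible representations of $\mathbb S_n$, even over $\mathbb C$ [10]. By the orthogonality relations [11, Chapter 2], the matrix entries
$$\varphi_{a,t}(\sigma)=[\rho_\lambda(\sigma)]_{a,t},\qquad \lambda(a)=\lambda(t)=\lambda,$$
form an orthogonal basis of $\mathbb R^{\mathbb S_n}$, with squared norms $n!/d_\lambda$.

As in [1, Section 4], the **adapted module** $M_t$ is the span of the entries $\varphi_{a,t}$ of column $t$. It is left-invariant because $\rho_\lambda(\mu\sigma)=\rho_\lambda(\mu)\rho_\lambda(\sigma)$. For every $m$ we have an orthogonal decomposition
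$$\mathbb R^{\mathbb S_m}=\bigoplus_{t\in\mathcal T_m}M_t. \tag{2}$$
We abbreviate $\bigoplus_{t\in\nu}M_t$ to $M(\nu)$.

### 2.2 Restriction to a coset

Fix $1\le m\le n$. For $\mu\in\mathbb S_n$, define $R_\mu:\mathbb R^{\mathbb S_n}\to\mathbb R^{\mathbb S_m}$ by $(R_\mu f)(\tau)=f(\mu\tau)$.

**Lemma 1** *For all $t\in\mathcal T_n$ and $\mu\in\mathbb S_n$, we have $R_\mu M_t=M_{t\downarrow_m}$.*

**Proof.** Since $M_t$ is left-invariant, we may take $\mu$ to be the identity. For $i<m$, formula (1) neither moves nor depends on the entries larger than $m$. These $\pi_i$ generate $\mathbb S_m$, so for $\tau\in\mathbb S_m$,
$$\varphi_{a,t}(\tau)=\begin{cases}\varphi_{a\downarrow_m,\,t\downarrow_m}(\tau)&\text{if each of }m+1,\dots,n\text{ is in the same box in }a\text{ and }t,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$
In the first case, $a{\downarrow_m}$ runs over all standard tableaux with the shape of $t{\downarrow_m}$. ∎

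## 3 The structure of coset based multiresolution analyses

We begin with the left-invariant axioms.

**Definition 1** ([1]) *A chain $V_0\subseteq\dots\subseteq V_{n-1}=\mathbb R^{\mathbb S_n}$ is a **left-invariant coset based multiresolution analysis (L-CMRA)** if*

- *L1. each $V_k$ is left-invariant;*
- *L2. $P_CV_k\subseteq V_{k+1}$ for each coset $C$ of level $k+1$;*
- *L3. for each $g\in V_{k+1}$ and each such $C$, some $f\in V_k$ satisfies $P_Cf=P_Cg$.*

In [1] the last equation is printed as $P_Cf=g$. This would force $g$ to be supported on every $C$ at once, so it is a misprint. The reading above is the one that gives equation (8) of [1], from which the proof there also starts.

Axioms L2 and L3 say that $V_{k+1}=Q_{k+1}V_k$. Each level of cosets refines the previous one, so $Q_{k+1}Q_kV=Q_{k+1}V$, and hence
$$V_k=Q_kV_0. \tag{4}$$
Conversely, (4) defines an L-CMRA for every nonzero left-invariant $V_0$, because translations permute the cosets of each level and the cosets of level $n-1$ are single points.

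**Proposition 1** ([1, Proposition 1]) *If an L-CMRA has $V_0=M(\nu_0)$ with $\nu_0\subseteq\mathcal T_n$, then for $0\le k\le n-1$,*
$$V_k=M(\nu_k),\qquad\text{where}\quad \nu_k=\nu_0{\downarrow_{n-k}}{\uparrow^n}.$$
*For $k\le n-2$, the orthogonal complement of $V_k$ in $V_{k+1}$ is $W_k=M(\nu_{k+1}\setminus\nu_k)$.*

**Proof.** Let $m=n-k$. By (4) and Lemma 1,
$$V_k=\{f: R_\mu f\in M(\nu_0{\downarrow_m})\text{ for all }\mu\in\mathbb S_n\}.$$
Take any $t\in\mathcal T_n$, and recall that $R_\mu M_t=M_{t\downarrow_m}$. If $t\in\nu_k$, this space is a summand of $M(\nu_0{\downarrow_m})$, so $M_t\subseteq V_k$. If $t\notin\nu_k$, it is orthogonal to $M(\nu_0{\downarrow_m})$ by (2). In that case $M_t$ is orthogonal to $V_k$ on each coset $\mu\mathbb S_m$, and summing over the cosets gives $M_t\perp V_k$. Therefore
$$M(\nu_k)\subseteq V_k\subseteq M(\mathcal T_n\setminus\nu_k)^\perp=M(\nu_k).$$
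The formula for $W_k$ now follows from (2). ∎

**Example 1** Write tableaux row by row, and let $n=4$ and $\nu_0=\{124/3\}$. On each coset of $\mathbb S_3$, the modules of $124/3$, $12/34$ and $12/3/4$ all restrict to $M_{12/3}$. The other seven adapted modules restrict to spaces orthogonal to it. So $V_1$ is the sum of these three modules. Its dimension is $3+2+3$, which is two for each of the four cosets.

### 3.1 The bi-invariant case

A **two-sided module** is a subspace invariant under both left and right translation, or equivalently a two-sided ideal of the group algebra. The representations $\rho_\lambda$ identify this algebra with a product of full matrix algebras [11, Section 6.2]. Hence the two-sided modules are exactly the spaces
$$U(\bar\nu)=\bigoplus_{t:\ \lambda(t)\in\bar\nu}M_t,$$
where $\bar\nu$ is a set of partitions of $n$. Let $\langle V\rangle$ be the smallest two-sided module containing $V$. For sets of diagrams, $\downarrow_m$ means taking all subdiagrams with $m$ boxes, and $\uparrow^n$ means taking all superdiagrams with $n$ boxes.

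Definition 2 of [1] calls a chain $V_0\subseteq\dots\subseteq V_{n-1}=\mathbb R^{\mathbb S_n}$ of two-sided modules a **Bi-CMRA** if, in our notation,
$$V_k=\langle Q_kV_{k-1}\rangle\qquad(1\le k\le n-1). \tag{5}$$
Proposition 2 of [1] asserts that $V_0=U(\bar\nu_0)$ then implies $V_k=U(\bar\nu_0{\downarrow_{n-k}}{\uparrow^n})$. As stated, this is false.

**Example 2** Let $n=4$ and $\bar\nu_0=\{(4)\}$, so that $V_0$ consists of the constants. Then $V_1$ contains the indicator of $\{\sigma(4)=4\}$ and, by two-sided invariance, that of $\{\sigma(1)=1\}$. Applying $P_{\mathbb S_2}$ to the latter gives the indicator of the identity permutation. Under (5), therefore, $V_2=\mathbb R^{\mathbb S_4}$. However, $\bar\nu_0{\downarrow_2}{\uparrow^4}$ omits $(1,1,1,1)$.

The assertion becomes true if (5) is replaced by the analog of (4),
$$V_k=\langle Q_kV_0\rangle. \tag{6}$$
This amounts to changing $V_{k-1}$ to $V_0$ in axiom Bi2 of [1].

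We treat both versions together. For partitions $\lambda,\lambda'$ of $n$, let $\delta(\lambda,\lambda')$ be the number of boxes of $\lambda$ outside $\lambda'$. This is half the size of their symmetric difference, so it is a metric. Let $B_r(\bar\nu)$ be the set of partitions of $n$ within distance $r$ of $\bar\nu$. Since the intersection of two diagrams is a diagram, $B_k(\bar\nu)=\bar\nu{\downarrow_{n-k}}{\uparrow^n}$ for $0\le k\le n-1$.

**Proposition 2** *The Bi-CMRAs are exactly the chains $V_k=U(\bar\nu_k)$ in which $\bar\nu_0$ is a nonempty set of partitions of $n$ and*

- *(a) $\bar\nu_k=B_k(\bar\nu_0)=\bar\nu_0{\downarrow_{n-k}}{\uparrow^n}$, under the amended rule (6);*
- *(b) $\bar\nu_k=B_{k(k+1)/2}(\bar\nu_0)$, under the printed rule (5).*

*In either case, $W_k=U(\bar\nu_{k+1}\setminus\bar\nu_k)$.*

**Proof.** A standard tableau on a subdiagram of $\lambda$ can always be extended to one on $\lambda$. So by (4) and Proposition 1, $Q_kU(\bar\nu)$ is the sum of those $M_t$ for which the shape of $t{\downarrow_{n-k}}$ lies in $\bar\nu{\downarrow_{n-k}}$. The shapes of these $t$ make up $B_k(\bar\nu)$, and hence
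$$\langle Q_kU(\bar\nu)\rangle=U(B_k(\bar\nu)).$$
Since $V_0$ must have the form $U(\bar\nu_0)$, this gives (a). Under (5) it gives $\bar\nu_k=B_k(\bar\nu_{k-1})$.

For (b), it remains to see that radii add, that is, $B_r(B_{r'}(\bar\nu))=B_{r+r'}(\bar\nu)$. By the triangle inequality, it is enough to show that any $\lambda\ne\lambda'$ has a neighbor at distance one that is closer to $\lambda'$. Let $\kappa=\lambda\cap\lambda'$. Choose diagrams $\kappa\subseteq\alpha\subseteq\lambda$ and $\kappa\subseteq\beta\subseteq\lambda'$ with $|\alpha|=n-1$ and $|\beta|=|\kappa|+1$. Then $\alpha\cup\beta$ is such a neighbor.

Finally, both chains are increasing. All distances are at most $n-1$, so they end at $\mathbb R^{\mathbb S_n}$ exactly when $\bar\nu_0$ is nonempty. The formula for $W_k$ follows from (2). ∎

## 4 Wavelets

We can now recover the induction identity on which the original proof was based. Choose a representative $\mu_C$ for each coset $C$ of level $k$, and let $m=n-k$. For $s\in\mathcal T_m$, let $M_s^C$ be the space of functions $f$ supported on $C$ with $R_{\mu_C}f\in M_s$. Lemma 1 says that $P_CM_t=M_s^C$ for any $t\in s{\uparrow^n}$. Applying Proposition 1 with $\nu_0=\{t\}$ gives
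$$\bigoplus_{C\text{ of level }k}M_s^C=M(s{\uparrow^n}), \tag{7}$$
which is equation (6) of [1].

The localized basis now follows as in [1]. For $k\le n-2$, a tableau $t$ lies in $\nu_{k+1}\setminus\nu_k$ exactly when $t{\downarrow_m}$ lies in
$$\omega_k=(\nu_0{\downarrow_{m-1}}{\uparrow^m})\setminus(\nu_0{\downarrow_m}).$$
So the wavelet spaces of Proposition 1 are $W_k=\bigoplus_C\bigoplus_{s\in\omega_k}M_s^C$. An orthonormal basis of $W_k$ is given by the functions
$$\psi^C_{a,s}(\mu_C\tau)=\sqrt{d_s/m!}\;\varphi_{a,s}(\tau),\qquad \tau\in\mathbb S_m,\quad s\in\omega_k,\quad\lambda(a)=\lambda(s),$$
extended by zero outside $C$.

## 5 Fast wavelet transforms

For a coset $C=\mu_C\mathbb S_m$ and $t\in\mathcal T_m$, collect the local Fourier coefficients of $f$ in the vector
$$w_C(t)=\sqrt{d_t/m!}\sum_{\tau\in\mathbb S_m}f(\mu_C\tau)\,\rho_{\lambda(t)}(\tau)\,e_t.$$
The two transforms defined in [1] are the following lists of these vectors.

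- The **L-CMRA transform** consists of $w_{\mathbb S_n}(t)$ for $t\in\nu_0$, and $w_C(t)$ for $C$ of level $k\le n-2$ and $t\in\omega_k$.
- The **Bi-CMRA transform** consists of $w_{\mathbb S_n}(t)$ for $\lambda(t)\in\bar\nu_0$, and $w_C(t)$ for $C$ of level $n-m\le n-2$ and $\lambda(t)\in(\bar\nu_0{\downarrow_{m-1}}{\uparrow^m})\setminus(\bar\nu_0{\downarrow_m})$.

Contrary to equation (16) of [1], the local functions behind the second list need not form a basis of the bi-invariant $W_k$. In Example 2 there are 16 of them at level 1, while $\dim W_1$ is 14 under (5) and 13 under (6). This does not affect the cost of computing the list.

As in [1][7], we build the coset representatives from contiguous cycles. The representative of $\mathbb S_n$ is the identity. The children $C_1,\dots,C_m$ of $C=\mu_C\mathbb S_m$ have representatives $\mu_C\gamma_j$, where $\gamma_j=\pi_j\pi_{j+1}\cdots\pi_{m-1}$ sends $m$ to $j$. One **operation** is a multiplication together with at most one addition. As is usual for FFTs [8], indexing and precomputed constants are not counted. Vectors on cosets that miss the support of $f$ are zero and are not listed.

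**Proposition 3** ([1, Proposition 3]) *Suppose that $f$ is supported on at most $q$ permutations. Its L-CMRA transform can be computed in at most $n^2Nq$ operations, where $N=\sum_{t\in\nu_1}d_t$. Its Bi-CMRA transform can be computed in at most $n^2\bar Nq$ operations, where $\bar N=\sum_{\lambda\in\bar\nu_1}d_\lambda^2$ and $\bar\nu_1=B_1(\bar\nu_0)$.*

**Proof.** Let $s=t{\downarrow_{m-1}}$. Splitting the sum defining $w_C(t)$ over the children of $C$ and using (3) gives Clausen's recursion
$$w_C(t)=\sqrt{\frac{d_t}{m\,d_s}}\;\sum_{j=1}^m\rho_{\lambda(t)}(\gamma_j)\,J_t\,w_{C_j}(s). \tag{8}$$
Here $J_t$ pads a vector with zeros: it sends $e_b$ to $e_a$, where $a$ is $b$ with $m$ added in the box that it occupies in $t$. At $m=1$ the vectors are the values of $f$.

Each matrix (1) has at most two nonzero entries per row. So one term of (8) can be computed, scaled and accumulated in $(2m-1)d_t$ operations. At each level, at most $q$ cosets meet the support of $f$. Suppose that the sets $\eta_m\subseteq\mathcal T_m$ satisfy $\eta_m{\downarrow_{m-1}}\subseteq\eta_{m-1}$. Then (8) computes all the $w_C(t)$ with $t\in\eta_m$, for all $m$, in at most
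$$q\sum_{m=2}^n(2m-1)\dim M(\eta_m)\ \le\ n^2q\max_{2\le m\le n}\dim M(\eta_m)$$
operations.

For the first transform, take $\eta_1=\mathcal T_1$ and $\eta_m=\nu_0{\downarrow_{m-1}}{\uparrow^m}$ for $m\geq 2$. By (7) for the group $\mathbb S_m$, and because restriction cannot increase dimension (Lemma 1),
$$\dim M(\eta_m)=m\dim M(\nu_0{\downarrow_{m-1}})\le n\dim M(\nu_0{\downarrow_{n-1}})=N.$$

For the second, let $\eta_n$ consist of all tableaux with shape in $\bar\nu_1$, and take $\eta_m=\eta_n{\downarrow_m}$. Lemma 1 gives $\dim M(\eta_m)\le\dim M(\eta_n)=\bar N$. To see that $\eta_m$ contains all the required tableaux, let $\kappa\in\bar\nu_0{\downarrow_{m-1}}{\uparrow^m}$. Then $\kappa$ has at most one box outside some $\lambda\in\bar\nu_0$. Choose a diagram with $n$ boxes between $\kappa$ and $\kappa\cup\lambda$. It lies in $\bar\nu_1$, so every standard tableau of shape $\kappa$ lies in $\eta_m$. ∎

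## 6 Conclusions

The structure theorem for adapted L-CMRAs follows from two facts. A column of Young's representation restricts to a column, and different columns are orthogonal. The induction identity, the localized wavelets and the operation counts can all be derived afterwards. In the bi-invariant setting, one must distinguish between localizing $V_0$ and localizing $V_{k-1}$. By level $k$, the first has moved at most $k$ boxes of a diagram, while the second can have moved up to $k(k+1)/2$.
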